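# The Benjamini–Hochberg Rule for KOO Statistics in Large-dimensional Regression: a Dichotomy in the Sign of the Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Choi, Fujikoshi and Hu proved a central limit theorem for knock-one-out (KOO) statistics in large-dimensional multivariate regression, valid for every full-rank design. We ask whether the resulting p-values also support the Benjamini–Hochberg rule for every design. For i.i.d. errors with all moments finite and known excess kurtosis $\tau$, the answer is decided by the sign of $\tau$. If $\tau<0$, we construct for each level $q$ designs on which the false discovery rate (FDR) asymptotically exceeds $q$, by a factor at least of order $\sqrt{\log(1/q)}$ as $q\to0$. If $\tau\ge0$, the excess FDR, averaged over $q$, tends to zero uniformly in the design, the coefficients and the error covariance. For normal errors and exact p-values, it tends to zero at every level. A randomized modification is asymptotically valid at every level for either sign of $\tau$.

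## 1. Introduction

Consider the multivariate linear regression
$$Y=X\Theta+E\Sigma^{1/2},\tag{1}$$
with $n$ observations, $p$ responses and $k$ predictors. Here $X=(x_1,\dots,x_k)$, $\Theta=(\theta_1,\dots,\theta_k)'$, $\Sigma$ is positive definite, and $E=(e_1,\dots,e_p)$ has i.i.d. standardized entries. Variable $j$ is *true* if $\theta_j\ne0$ and *spurious* otherwise. The KOO statistic $\mathcal K_j$ measures the loss of fit when variable $j$ alone is deleted. The idea goes back to Nishii, Bai and Krishnaiah (1988).

Bai, Choi, Fujikoshi and Hu (2026), hereafter BCFH, studied these statistics when $p/n\to c>0$, $k/n\to\alpha$ and $\alpha+c<1$. They found the almost sure limits, and a joint central limit theorem (CLT) for a fixed number of spurious variables, assuming only full rank of the design. Their bootstrap threshold aims to exclude all spurious variables. Sakurai, Yamada and Fujikoshi (2025) gave a threshold free of unknown quantities.

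With many weak true variables, one would rather control the FDR by the rule of Benjamini and Hochberg (1995), hereafter BH. Existing FDR results for regression restrict the dependence between predictors (Xia, Cai and Li, 2018), or use other procedures and normal errors (Dai and Barber, 2016; Fithian and Lei, 2022). BH itself is valid for one-sided normal tests with nonnegative correlations (Benjamini and Yekutieli, 2001). It can fail under negative correlation (Hochberg and Rom, 1995), and for correlated two-sided normal tests (Dobriban, 2026), which is the situation of a single response. Lei (2026) studied how large the inflation can be under Gaussian dependence.

With many responses, the limiting covariance of two KOO statistics is a square plus a multiple of $\tau$. We show that this kurtosis term decides how far the design-free theory of BCFH extends to BH. For errors with all moments finite and $\tau$ known, our contributions are as follows.

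1. For every error law with $\tau<0$, BH fails on some designs at any prescribed level. The inflation factor is unbounded as the level decreases.
2. For every error law with $\tau\ge0$, BH is asymptotically valid for all designs, outside a set of levels of vanishing measure. For normal errors and exact p-values there are no exceptional levels.
3. We obtain a Gaussian approximation for the exceedance counts of all $k$ statistics at once, and a randomized rule that is valid for either sign of $\tau$.

Our example uses a factor that moves signals and nulls in opposite directions. This mechanism is known in Gaussian factor models (see Dobriban, 2026; Lei, 2026; Sun, 2026), and we claim no novelty for it. What is new is that any negative kurtosis produces it in model (1), while no design can produce it when $\tau\ge0$. The Gaussian approximation uses Lindeberg's method and a smoothing modelled on the smooth maximum of Chernozhukov, Chetverikov and Kato (2013).

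Section 2 states the results and Section 3 gives the modified rule. Section 4 treats normal errors. The proofs for general errors are in the Appendix.

## 2. KOO statistics and the false discovery rate

### 2.1. Notation and preliminary

Let $[k]=\{1,\dots,k\}$, let $\mathbf j_*$ be the set of true variables, and put
$$\pi_0=1-|\mathbf j_*|/k,\qquad m=n-k,\qquad \omega_n=m/(m-p).$$
Write $\bar\Phi$ for the standard normal upper tail, $x_\pm=\max(\pm x,0)$, and $\|\cdot\|_\infty$ for the largest absolute entry.

Let $Q$ and $Q_j$ project onto the orthogonal complements of the spans of $\{x_i\}_{i\in[k]}$ and $\{x_i\}_{i\ne j}$. Put $a_j=Q_jx_j/\|Q_jx_j\|$, so that $Qa_j=0$. The KOO statistic is
$$\mathcal K_j=a_j'Y(Y'QY)^{-1}Y'a_j=v_j'W^{-1}v_j,\tag{2}$$
where
$$W=E'QE,\qquad v_j=\mu_j+E'a_j,\qquad \mu_j=\|Q_jx_j\|\,\Sigma^{-1/2}\theta_j .$$
We set $\mathcal K_j=0$ if $W$ is singular. The signal strength is $\delta_j=\|\mu_j\|^2/p$. Define
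$$T_j=\sqrt p\Big(\frac{\mathcal K_j}{\omega_n-1}-1\Big),\qquad B_{ij}=\sum_{s=1}^n a_{is}^2a_{js}^2,\qquad \Gamma_{ij}=2\omega_n(a_i'a_j)^2+\tau B_{ij}.$$
The CLT of BCFH says that finitely many spurious $T_j$ are asymptotically centred normal with covariance $\Gamma$. Since $\tau\ge-2$, we have $\Gamma_{jj}\ge2(\omega_n-1)$.

For a fixed working kurtosis $\tau_0\ge\tau$, define the p-values
$$P_j=\bar\Phi(T_j/\sigma_j),\qquad \sigma_j^2=2\omega_n+\tau_0B_{jj}.\tag{3}$$
The choice $\tau_0=\tau$ is the calibration of BCFH. A larger $\tau_0$ overstates every variance.

At level $q\in(0,1)$, BH computes
$$R(q)=\max\{r\ge0:\#\{j:P_j\le qr/k\}\ge r\}$$
and selects the $R(q)$ variables with $P_j\le qR(q)/k$. If $V(q)$ of them are spurious, then $\mathrm{FDP}(q)=V(q)/\max\{R(q),1\}$ and $\mathrm{FDR}(q)=\mathbb E\,\mathrm{FDP}(q)$.

### 2.2. Asymptotic properties of the false discovery rate

We use the following conditions.

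- **(C1)** $k,p,n\to\infty$, $p/n\to c>0$, $k/n\to\alpha\ge0$, and $\alpha+c<1$.
- **(C2)** The true model $\mathbf j_*$ is an arbitrary subset of $[k]$.
- **(C3)** The entries of $E$ are i.i.d. from a fixed law with mean 0, variance 1 and all moments finite, and $\tau=\mathbb Ee_{11}^4-3$.
- **(C4)** $X$ is nonrandom and has rank $k$.

These are the conditions of BCFH, except that they need only four moments. Put $\omega=\lim\omega_n=(1-\alpha)/(1-\alpha-c)>1$. Constants never depend on $X$, $\Theta$ or $\Sigma$.

The first theorem is the lower bound.

**Theorem 2.1.** *Assume (C1) and (C3) with $\tau<0$, and use the p-values (3). Let*
$$\rho=\frac{|\tau|}{4\omega+\tau}\in(0,1),\qquad \kappa=\frac{4\omega+\tau_0}{4\omega+\tau}\ge1,$$
*and let $Z,U$ be jointly normal and standardized, with correlation $\rho$. For every $\vartheta>0$ there is a sequence of models satisfying (C2) and (C4), with $\Sigma=I$, such that for all $q\in(0,1)$,*
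$$\liminf_{n\to\infty}\mathrm{FDR}(q)\ge\mathcal B_\vartheta(q):=\mathbb E\min\Big\{1,\;q\exp\big(\vartheta U_+Z-\tfrac12\kappa\vartheta^2U_+^2\big)\Big\}.$$
*Moreover:*

*(i) For each $q$, we have $\mathcal B_\vartheta(q)>q$ for all sufficiently small $\vartheta$.*

*(ii) If $\tau_0=\tau$, then for all $q$,*
$$\mathcal B_{1/\rho}(q)\ge q\Big(\frac12+\rho\sqrt{\frac{\log(1/q)}{\pi}}\Big).$$

The second theorem shows that negative kurtosis is the only way to make BH fail on an interval of levels.

**Theorem 2.2.** *Under (C1)–(C4), if $\tau\ge0$ and the p-values are (3) with $\tau_0=\tau$, then*
$$\int_0^1\big(\mathrm{FDR}(q)-\pi_0q\big)_+\,dq\le Cn^{-1/40}\log^2n.\tag{4}$$

Since $\mathcal B_\vartheta$ is continuous, Fatou's lemma gives the dichotomy.

**Corollary 2.3.** *Under (C1)–(C4), with the p-values (3) and $\tau_0=\tau$,*
$$\sup_{X,\Theta,\Sigma}\int_0^1\big(\mathrm{FDR}(q)-q\big)_+\,dq\to0\quad\text{if and only if}\quad\tau\ge0.$$

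For normal errors, a spurious $\mathcal K_j$ is a ratio $\chi^2_p/\chi^2_{m-p+1}$ of independent chi-squares. Let $\bar F$ be its upper tail. Then no averaging over levels is needed.

**Theorem 2.4.** *Under (C1)–(C4), with normal errors and $P_j=\bar F(\mathcal K_j)$,*
$$\sup_{0<q<1}\big(\mathrm{FDR}(q)-\pi_0q\big)\le Cn^{-1/2}\log^{5/2}n.$$

BH depends on all $k$ statistics and on tail probabilities as small as $q/k$. Theorems 2.1 and 2.2 therefore rest on the following simultaneous approximation. Throughout, $\eta=n^{-1/40}$.

**Theorem 2.5.** *Assume (C1)–(C4). Let $\zeta\sim N_k(0,\Lambda)$ be independent of $E$, with $\|\Lambda\|_\infty=O(1)$; the case $\zeta=0$ is allowed. Let $z_j=(T_j+\zeta_j)/\sigma_j$, where the $\sigma_j$ are any constants bounded away from $0$ and $\infty$. Let $\tilde z$ be a Gaussian vector with, uniformly in $i,j$,*
$$\mathbb E\tilde z_j=\frac{\sqrt p\,\delta_j}{\sigma_j},\qquad \mathrm{Cov}(\tilde z_i,\tilde z_j)=\frac{\Gamma_{ij}+\Lambda_{ij}}{\sigma_i\sigma_j}+O(n^{-1}).$$
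*For $G\subset[k]$, put $N_G(x)=\#\{j\in G:z_j\ge x\}$, and define $\tilde N_G$ from $\tilde z$ in the same way. Given at most $\log n$ nonrandom sets $G$, there is a coupling under which, with probability $1-O(\eta)$,*
$$N_G(x)\le(1+6\eta)\tilde N_G(x-4\eta),\qquad \tilde N_G(x)\le(1+6\eta)N_G(x-4\eta)\tag{5}$$
*for all these sets and all $|x|\le\log n$.*

### 2.3. Some remarks on the theorems

**Remark 2.6.** The failure in Theorem 2.1 is caused by dependence. By (5), Bonferroni's rule with the same p-values has familywise error at most $q+o(1)$ on every design. Part (i) also shows that overstating the kurtosis by a fixed amount, for instance by taking $\tau_0=0$, does not repair BH.

**Remark 2.7.** Theorem 2.1 covers the uniform errors in the simulations of BCFH, for which $\tau=-6/5$. For symmetric Bernoulli errors with $\tau_0=\tau=-2$ and $\omega=1.02$, bound (ii) exceeds $0.07$ at $q=0.05$. The construction is asymptotic, and we make no claim about the excess at moderate $n$.

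**Remark 2.8.** For non-normal errors with $\tau\ge0$, we do not prove validity of unmodified BH at each fixed level. The exceptional levels allowed by (4) may depend on the model. We also do not claim that the order in (ii), or the rate in (4), is optimal.

## 3. A selection criterion for either sign of the kurtosis

The matrix $B$ is a known covariance matrix. A negative term $\tau B$ can therefore be cancelled by adding noise, and exceptional levels can be avoided by perturbing $q$.

**Algorithm 1.** *Input:* $Y$, $X$, $q$ and $\tau$.

1. Compute $T_1,\dots,T_k$.
2. Draw independent standard normal $g_1,\dots,g_n$, and put $\zeta_j=\sqrt{\tau_-}\sum_s a_{js}^2g_s$.
3. Put $P_j=\bar\Phi\big((T_j+\zeta_j)/\sqrt{2\omega_n+\tau_+B_{jj}}\big)$.
4. Run BH at a level drawn independently and uniformly from $[q(1-1/\log n),\,q]$.

**Theorem 3.1.** *Under (C1)–(C4), for each fixed $q\in(0,1)$, Algorithm 1 has FDR at most $\pi_0q+o(1)$, uniformly in $X$, $\Theta$ and $\Sigma$.*

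When $\tau<0$, the Gaussian approximation to $T+\zeta$ has the same mean and covariance as that of $T$ under normal errors. Thus step 2 gives up only the variance reduction due to negative kurtosis.

## 4. Proof of Theorem 2.4 under normality

We show that the other statistics are almost increasing in a given spurious statistic. The defect is smaller than the random fluctuation in the scale of $W$, which absorbs it.

*Step 1: a representation.* Fix a spurious $i$. For $j\ne i$, let $r_j=a_i'a_j$. The vectors $v_j-r_jv_i$ are almost surely nonzero and jointly independent of $v_i$. Also, $W\sim W_p(m,I)$ is independent of all the $v_j$.

Complete $v_i/\|v_i\|$ at random to a Haar orthogonal matrix $O$ with this first column. Put $\bar W=O'WO$ and $y_j=O'(v_j-r_jv_i)$, and partition both after the first coordinate. Define
$$w=\bar W_{11}-\bar W_{12}\bar W_{22}^{-1}\bar W_{21},\qquad A_j=y_{j2}'\bar W_{22}^{-1}y_{j2},\qquad b_j=y_{j1}-\bar W_{12}\bar W_{22}^{-1}y_{j2}.$$
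Block inversion gives $\mathcal K_i=\|v_i\|^2/w$ and $\mathcal K_j=A_j+(r_j\|v_i\|+b_j)^2/w$.

The variables $\|v_i\|^2\sim\chi^2_p$ and $w\sim\chi^2_{m-p+1}$ are independent of each other and of $(A_j,b_j)_{j\ne i}$. Their ratio is independent of their sum $S$. With $\beta_j=b_j/\sqrt S$, we obtain
$$\mathcal K_j=f_j(\mathcal K_i),\qquad f_j(t)=A_j+\big(r_j\sqrt t+\beta_j\sqrt{1+t}\big)^2,$$
where the family $(f_j)_{j\ne i}$ is independent of $\mathcal K_i$. Minimizing over $r_j$ gives
$$f_j'(t)=r_j^2+\beta_j^2+r_j\beta_j\frac{1+2t}{\sqrt{t(1+t)}}\ge-\frac{\beta_j^2}{4t(1+t)}.\tag{6}$$

*Step 2: the defect.* The direction of $y_j$ is uniform and independent of $\bar W$, and $b_j^2/A_j$ does not depend on $\|y_j\|$. To find the law of this ratio we may therefore take $y_j$ standard normal. In that case $A_j\sim\chi^2_{p-1}/\chi^2_{m-p+2}$, and $b_j$ given $A_j$ is $N(0,1+A_j)$.

Chi-square tail bounds now give an event $\Omega$ of probability $1-O(1/n)$ on which, for all spurious $i$ and all $j\ne i$,
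$$\frac{\beta_j^2}{A_j}\le\frac{C\log n}{n},\qquad t_1\le\mathcal K_i\le t_2,$$
where $t_1,t_2=\omega_n-1\mp C\sqrt{\log n/n}$.

Put $f_j^\circ(t)=\min\{f_j(s):\min(t,t_2)\le s\le t_2\}$, which is nondecreasing in $t$. By (6) and $f_j\ge A_j$, on $\Omega$,
$$\mathcal K_j/(1+\epsilon)\le f_j^\circ(\mathcal K_i)\le\mathcal K_j,\qquad \epsilon=C'(\log n/n)^{3/2}.\tag{7}$$

Let $R_i\ge1$ be the number of BH selections when variable $i$ is given p-value 0 and each $j\ne i$ is given $\bar F(f_j^\circ(\mathcal K_i))$. Conditionally on the $f_j$, the number $R_i$ is nonincreasing in the uniform variable $P_i$. Lemma A.2(c) gives
$$\mathbb E\big[\mathbf 1\{P_i\le qR_i/k\}/R_i\big]\le q/k.\tag{8}$$

*Step 3: absorbing the defect.* Run BH on the statistics $\mathcal K_j/(1+\epsilon)$. Its $R^-$ selections are among the $R$ original ones. On $\Omega$, if it selects a spurious $i$, then (7) and Lemma A.2(b) give $R^-\le R_i\le R$, and hence $P_i\le qR_i/k$. Summing (8) and using Lemma A.2(d) for the remaining $R-R^-$ selections,
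$$\mathrm{FDR}(q)\le\pi_0q+2\big\{\mathbb E\log(1+R)-\mathbb E\log(1+R^-)\big\}+O(1/n).$$

The number $R^-$ is obtained from $R$ by replacing $W$ with $(1+\epsilon)W$. Pinsker's inequality, applied to the $mp$ underlying normal variables, bounds the total variation distance between these two laws by $\epsilon\sqrt{mp}$. So the difference in braces is at most $\epsilon\sqrt{mp}\log(1+k)=O(n^{-1/2}\log^{5/2}n)$. ∎

## Appendix A. Proofs for general errors

For random variables $\xi$ and nonrandom $b>0$, write $\xi=O_\prec(b)$ if, for all $\epsilon,D>0$, we have $\mathbb P(|\xi|>n^\epsilon b)\le n^{-D}$ for large $n$, uniformly in all indices. Put $d_j=\sqrt p\,\delta_j$.

### A.1. A simultaneous martingale expansion

**Lemma A.1.** *Under (C1)–(C4), there are martingale differences $\xi_1,\dots,\xi_p\in\mathbb R^k$ for the filtration $\mathcal F_l=\sigma(e_1,\dots,e_l)$ such that*
$$T_j=d_j+\sum_{l=1}^p\xi_{lj}+O_\prec\big(n^{-1/4}(1+d_j)\big).\tag{9}$$
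*Every fixed $L^r$ norm of $\xi_{lj}$ is $O(n^{-1/2})$. There are nonrandom positive semidefinite matrices $C_l$ such that, for every $\epsilon>0$,*
$$\|C_l\|_\infty+\Big\|\sum_{l'}C_{l'}-\Gamma\Big\|_\infty=O(n^{-1}),\qquad \mathbb E\big\|\mathrm{Cov}(\xi_l\mid\mathcal F_{l-1})-C_l\big\|_\infty=O(n^{-3/2+\epsilon}).$$

*Proof. Step 1: adding one response at a time.* For a pair $x=(a,\mu)\in\mathbb R^n\times\mathbb R^p$ with $Qa=0$, write $\mu(l)$ for the $l$th entry of $\mu$. Set $M_1=Q$, $u_1(x)=a$, and
$$D_l=e_l'M_le_l,\qquad t_l(x)=\mu(l)+u_l(x)'e_l,$$
$$u_{l+1}(x)=u_l(x)-\frac{t_l(x)}{D_l}M_le_l,\qquad M_{l+1}=M_l-\frac{M_le_le_l'M_l}{D_l}.$$
As long as the denominators are positive, induction shows the following:

- $M_l$ projects onto the orthogonal complement of $Qe_1,\dots,Qe_{l-1}$ in the range of $Q$. Its rank is $m_l=m-l+1$.
- $u_l(x)-a$ lies in the span of $Qe_1,\dots,Qe_{l-1}$, so $M_lu_l(x)=0$.
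- $u_l(x)'e_i=-\mu(i)$ for $i<l$.

Hence $u_{p+1}(x)=a-QEW^{-1}(\mu+E'a)$, and by (2),
$$1+\mathcal K_j=\|u_{p+1}(a_j,\mu_j)\|^2.\tag{10}$$

For a second pair $y=(b,\nu)$, the bilinear form $H_l(x,y)=u_l(x)'u_l(y)$ satisfies $H_{l+1}=H_l+t_l(x)t_l(y)/D_l$. With $h_l=(m+1)/(m_l+1)$, this reads
$$(m+1)\Big(\frac{H_{l+1}}{h_{l+1}}-\frac{H_l}{h_l}\Big)=\mu(l)\nu(l)+\Delta_l(x,y)+t_l(x)t_l(y)\Big(\frac{m_l}{D_l}-1\Big).\tag{11}$$
Here $\Delta_l(x,y)=t_l(x)t_l(y)-\mu(l)\nu(l)-H_l(x,y)$ has conditional mean zero.

*Step 2: first-order estimates.* Let $\mathcal V$ consist of the pairs $x^j=(a_j,0)$ for $j\in[k]$ and $y^j=(0,\sqrt n\,\mu_j/\|\mu_j\|)$ for $j\in\mathbf j_*$. Let $\mathcal E_l\in\mathcal F_{l-1}$ be the event that $D_i>0$ for $i<l$ and
$$\|u_i(x)\|^2\le2/(1-\alpha-c)\qquad(i\le l,\ x\in\mathcal V).$$
In the sums below, the $l$th summand is set to zero outside $\mathcal E_l$.

On $\mathcal E_l$, Lemma A.3 gives the following conditional $L^r$ bounds for $x,y\in\mathcal V$:

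- $u_l(x)'e_l$ and each entry of $M_le_l$ are $O(1)$;
- $D_l-m_l$ is $O(\sqrt n)$;
- $\Delta_l(x,y)$ is $O(1+|\mu(l)|+|\nu(l)|)$.

Since $\|\mu\|^2,\|\nu\|^2\le n$, Burkholder's inequality shows that the partial sums of $\Delta_l$ are $O_\prec(\sqrt n)$. The last term of (11) is $O_\prec\big((1+|\mu(l)|)(1+|\nu(l)|)n^{-1/2}\big)$, so its partial sums obey the same bound. Thus, on $\mathcal E_l$,
$$H_{l+1}(x,y)=h_{l+1}\Big(a'b+\frac{1}{m+1}\sum_{i\le l}\mu(i)\nu(i)\Big)+O_\prec(n^{-1/2}).\tag{12}$$

For $x=y$, the main term is at most $n/(m-p+1)$, which tends to $1/(1-\alpha-c)$. Also $D_l=m_l+O_\prec(\sqrt n)$, with $m_l$ of order $n$. So $\mathbb P(\mathcal E_l\setminus\mathcal E_{l+1})$ is smaller than any power of $1/n$. As $\mathcal E_1$ is certain, the same holds for $\mathbb P(\mathcal E_{p+1}^c)$.

Next, the $s$th entry of $u_l(x^j)-a_j$ is
$$-\sum_{i<l}(M_ie_i)_s\,\big(u_i(x^j)'e_i\big)/D_i.$$
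Replacing each $D_i$ by $m_i$ changes this sum by $O_\prec(n^{-1/2})$. The new summands have $L^r$ norms $O(1/n)$, and they are martingale differences because $M_iu_i=0$. Therefore
$$\|u_l(x^j)-a_j\|_\infty=O_\prec(n^{-1/2}).\tag{13}$$

*Step 3: the expansion.* For $x=y=x^j$, the last term of (11) equals
$$-t_l^2(D_l-m_l)/m_l+O_\prec(n^{-1}).$$
By Lemma A.3, its first part has conditional mean $O(n^{-1})$ and $L^r$ norms $O(n^{-1/2})$. The sum over $l$ is thus $O_\prec(1)$. Since $h_{p+1}=\omega_n+O(n^{-1})$,
$$H_{p+1}(x^j,x^j)=\omega_n+\frac{1}{m-p}\sum_l\Delta_l(x^j,x^j)+O_\prec(n^{-1}).$$

For true $j$, we have $(a_j,\mu_j)=x^j+\sqrt{p\delta_j/n}\,y^j$. Expanding (10) and using (12) for the terms involving $y^j$ gives, for all $j$,
$$\mathcal K_j=\frac{p+p\delta_j+\sum_l\Delta_l(x^j,x^j)}{m-p}+O_\prec\big(n^{-1}+n^{-1/2}(\sqrt{\delta_j}+\delta_j)\big).$$
This yields (9) with $\xi_{lj}=p^{-1/2}\Delta_l(x^j,x^j)\mathbf 1_{\mathcal E_l}$.

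Finally, on $\mathcal E_l$, Lemma A.3 gives
$$p\,\mathrm{Cov}(\xi_{li},\xi_{lj}\mid\mathcal F_{l-1})=2H_l(x^i,x^j)^2+\tau\sum_su_l(x^i)_s^2\,u_l(x^j)_s^2.$$
This is bounded. By (12) and (13), it differs by $O_\prec(n^{-1/2})$ from
$$p(C_l)_{ij}:=2h_l^2(a_i'a_j)^2+\tau B_{ij}.$$
Both $B_{ij}$ and $(a_i'a_j)^2-B_{ij}=\sum_{s\ne t}a_{is}a_{it}a_{js}a_{jt}$ are Gram matrices. As $h_l\ge1$ and $\tau\ge-2$, the matrix $C_l$ is positive semidefinite. The relation $p^{-1}\sum_lh_l^2=\omega_n+O(n^{-1})$ completes the proof. ∎

### A.2. Proof of Theorem 2.5

Put $z_j^\circ=(d_j+\sum_l\xi_{lj}+\zeta_j)/\sigma_j$, with counts $N_G^\circ$. By Burkholder's inequality, $\sum_l\xi_{lj}+\zeta_j=O_\prec(1)$. By (9), with probability $1-O(1/n)$, the following hold for all $j$:

- if $d_j\le n^{1/8}$, then $|z_j-z_j^\circ|\le\eta$;
- if $d_j>n^{1/8}$, then $z_j$ and $z_j^\circ$ both exceed $2\log n$.

On this event, for $|x|\le2\log n$,
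$$N_G(x)\le N_G^\circ(x-\eta),\qquad N_G^\circ(x)\le N_G(x-\eta).\tag{14}$$

*Smoothing.* Let $\psi(t)=1/(1+e^{-t})$. For each given $G$ and each $x\in\eta\mathbb Z$ with $|x|\le2\log n$, define
$$s_{G,x}(z)=\log\Big(1+\sum_{j\in G}\psi\big((z_j-x)/\eta^2\big)\Big).$$
For large $n$, these functions form a map $s:\mathbb R^k\to\mathbb R^L$ with $L\le\eta^{-2}$. Since $ke^{-1/\eta}\le\eta$, any vector $z$ and its counts satisfy
$$N_G(x+\eta)-\eta\le e^{s_{G,x}(z)}-1\le N_G(x-\eta)+\eta.\tag{15}$$

For a smooth function $f$, let $|f|_r$ be the supremum of the sum of the absolute values of all its partial derivatives of order $r$. The bound $|\psi^{(r)}|\le C\psi$ gives $|s_{G,x}|_r\le C\eta^{-2r}$ for $1\le r\le3$.

Let $g:\mathbb R^L\to[0,1]$ be $\eta^{-1}$-Lipschitz for the maximum norm. Convolve it in each coordinate with a fixed smooth density rescaled to $[-\eta^2,\eta^2]$. The result $\bar g$ satisfies $|\bar g-g|\le\eta$ and $|\bar g|_r\le CL^r\eta^{-2r}$. By the chain rule, $f=\bar g\circ s$ has $|f|_2+|f|_3\le C\eta^{-18}$.

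*Replacement.* Replace $\xi_p,\xi_{p-1},\dots,\xi_1$, in this order, by independent vectors $\gamma_l\sim N(0,C_l)$. At step $l$, condition on $\mathcal F_{l-1}$, $\zeta$ and $\gamma_{l+1},\dots,\gamma_p$, and expand $f$ to second order. The linear terms have mean zero. So the expectation changes by at most
$$C|f|_2\,\mathbb E\|\mathrm{Cov}(\xi_l\mid\mathcal F_{l-1})-C_l\|_\infty+C|f|_3\,\mathbb E\big(\|\xi_l\|_\infty^3+\|\gamma_l\|_\infty^3\big).$$
By Lemma A.1, this is $O(\eta^{-18}n^{-3/2+\epsilon})$.

The resulting Gaussian vector has the same mean as $\tilde z$, and the covariances differ entrywise by $O(1/n)$. By Gaussian interpolation, passing to $\tilde z$ costs $O(|f|_2/n)$. The total error is $O(\eta^{-18}n^{-1/2+\epsilon})$, which is $o(\eta)$ for small $\epsilon$. Hence, for large $n$ and all such $g$,
$$|\mathbb Eg(s(z^\circ))-\mathbb Eg(s(\tilde z))|\le3\eta.$$

*Coupling.* Apply Kantorovich–Rubinstein duality for the metric $\min\{1,\|s-s'\|_\infty/\eta\}$. It gives a coupling with $\|s(z^\circ)-s(\tilde z)\|_\infty\le\eta$ outside probability $3\eta$. Extend it to the underlying variables through their conditional laws.

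For $|x|\le\log n$, choose a grid point in $[x-3\eta,x-2\eta]$. Then (14) and (15) give
$$1+N_G(x)-\eta\le e^\eta\big(1+\tilde N_G(x-4\eta)+\eta\big).$$
Thus $N_G(x)\le e^\eta\tilde N_G(x-4\eta)+4\eta$. The counts are integers, so the first inequality of (5) follows. The second follows in the same way from a grid point in $[x-2\eta,x-\eta]$. ∎

### A.3. Proof of Theorem 2.1

*Step 1: the design.* Any linearly independent unit vectors $a_1,\dots,a_k$ arise from a design. Indeed, let $A=(a_1,\dots,a_k)$ and $X=A(A'A)^{-1}$. Then $A'X=I$ and the two matrices have the same range, so $a_j=Q_jx_j/\|Q_jx_j\|$.

Let $b=\lceil\log\log k\rceil$ and put
$$\gamma=\vartheta b^{-4},\qquad t_l=l/b,\qquad y_l=lb^3\qquad(1\le l\le b^2).$$
Take disjoint groups $G_l$ of $k_l=\lceil k\bar\Phi(y_l)\rceil$ true variables. The remaining variables form the spurious group $G_0$. For large $n$,
$$\sum_{l\ge h}k_l\le2k\bar\Phi(y_h),\qquad |G_0|/k\to1,\qquad \bar\Phi(2b^5)=k^{-o(1)}.\tag{16}$$

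Let $f_\pm=(1,\pm1,0,\dots,0)'/\sqrt2$. Take orthonormal vectors $w_1,\dots,w_k$ supported on the last $n-2$ coordinates, with entries $O(n^{-1/2})$, for example from the discrete cosine basis. Set
$$a_j=\begin{cases}\sqrt\epsilon\,f_++\sqrt{1-\epsilon}\,w_j,&j\in G_0,\\[2pt] \sqrt{1-1/n}\,f_-+n^{-1/2}w_j,&j\notin G_0,\end{cases}$$
where $\epsilon>0$, which tends to zero, solves
$$\epsilon^2(2\omega_n+\tau/2)=\gamma^2(2\omega_n+\tau_0\epsilon^2/2).$$
Define $\rho_n,\kappa_n$ like $\rho,\kappa$, with $\omega_n$ in place of $\omega$. For $j\in G_l$, $l\ge1$, scale $\theta_j$ so that $d_j/\sigma_j=y_l+t_l/\sqrt{\kappa_n}$.

The vectors $f_+$ and $f_-$ are orthogonal but have the same squared entries. Up to errors $O(1/n)$, we therefore have:

| Pair | $a_i'a_j$ for $i\ne j$ | $B_{ij}$, including $i=j$ |
|---|---|---|
| both spurious | $\epsilon$ | $\epsilon^2/2$ |
| one spurious, one true | $0$ | $\epsilon/2$ |
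| both true | $1$ | $1/2$ |

Substituting these values in $\Gamma$ and (3) shows that Theorem 2.5 applies with $\zeta=0$ and
$$\tilde z_j=\begin{cases}\gamma Z+\sqrt{1-\kappa_n\gamma^2}\,Z_j,&j\in G_0,\\[2pt] y_l+(t_l-U)/\sqrt{\kappa_n},&j\in G_l,\ l\ge1.\end{cases}$$
Here $Z,U$ are standard normal with correlation $\rho_n$, and the $Z_j$ are further independent standard normals. We use the coupling for the sets $G_0,\dots,G_{b^2}$.

*Step 2: the BH cutoff.* Fix $q$. With probability tending to one, (5) holds, $|U|<b$, and $|U-t_h|\ge b^{-2}$ for every $h$. We work on this event.

Let $l$ be the least index with $t_l>U$, and put $\Delta=b^{-2}/(2\sqrt{\kappa_n})$. For large $n$ we have $4\eta<\Delta$, and $y_h\Delta\to\infty$ uniformly in $h$. Hence, uniformly in $h$,
$$\bar\Phi(y_h+\Delta)/\bar\Phi(y_h)\to0,\qquad \bar\Phi(y_h-\Delta)/\bar\Phi(y_h)\to\infty.\tag{17}$$

By (5), at least $k_l/2$ members of $G_l$ have $z_j\ge y_l+\Delta$. By (17) and Lemma A.2(a), they are selected. So $R\ge k_l/2$, and the cutoff $x^*$ defined by $\bar\Phi(x^*)=qR/k$ satisfies $x^*\le y_l+\Delta$.

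Let $h\le l$ be the least index of a true group with a selected member. There are two cases.

*Case 1: $x^*\le y_h-\Delta$.* By (16), at most $2k\bar\Phi(y_h)$ true variables are selected, whereas $R\ge k\bar\Phi(y_h-\Delta)/q$. By (17), $\mathrm{FDP}=1-o(1)$.

*Case 2: $x^*>y_h-\Delta$.* If $h<l$, then (5) gives $z_j\le y_h-\Delta$ throughout $G_h$, and no member of $G_h$ is selected. So $h=l$ and $|x^*-y_l|\le\Delta$. In particular, $x^*\to\infty$ and
$$\gamma x^*=\vartheta t_l+o(1)=\vartheta U_++o(1).$$

With probability tending to one, the empirical distribution function of the $Z_j$ is uniformly within $k^{-1/3}$ of $\Phi$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Together with (5) and (16), this gives
$$V=N_{G_0}(x^*)\ge(1-o_p(1))\,k\bar\Phi(x^\dagger),\qquad x^\dagger=\frac{x^*+4\eta-\gamma Z}{\sqrt{1-\kappa_n\gamma^2}}.$$
Here $x^\dagger/x^*=1+o_p(1)$. Since $\eta x^*\to0$,
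$$\tfrac12\big\{(x^*)^2-(x^\dagger)^2\big\}=\vartheta U_+Z-\tfrac12\kappa\vartheta^2U_+^2+o_p(1).$$

Now use Mills' ratio and $\mathrm{FDP}=qV/\{k\bar\Phi(x^*)\}$. Combining the two cases,
$$\mathrm{FDP}(q)\ge\min\big\{1,\;q\exp(\vartheta U_+Z-\tfrac12\kappa\vartheta^2U_+^2)\big\}-o_p(1).$$
Taking expectations and using $\rho_n\to\rho$ proves the main assertion.

*Step 3: evaluating the bound.* As a function of $\vartheta\in[0,1]$, the integrand of $\mathcal B_\vartheta(q)$ has Lipschitz constant at most $|UZ|+\kappa U^2$. We have $\mathcal B_0(q)=q$, and by dominated convergence the right derivative at zero is $q\,\mathbb E(U_+Z)=q\rho/2>0$. This proves (i).

For (ii), take $\kappa=1$ and $\vartheta=1/\rho$. Write $Z=\rho U+\bar\rho Z_0$, where $\bar\rho=\sqrt{1-\rho^2}$ and $Z_0$ is standard normal and independent of $U$. Put $\ell=\log(1/q)$.

The event $U\le0$ contributes $q/2$. On $U>0$, substitute $U=\rho\lambda$, keep only the region where the exponent is at most $\ell$, and shift $Z_0$ by $\lambda\bar\rho$. The contribution is at least
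$$\frac{q\rho}{\sqrt{2\pi}}\int_0^\infty\mathbb P\Big(\frac{\lambda^2}{2}+\lambda\bar\rho Z_0\le\ell\Big)d\lambda=\frac{q\rho}{\sqrt{2\pi}}\,\mathbb E\Big(\sqrt{2\ell+\bar\rho^2Z_0^2}-\bar\rho Z_0\Big)\ge q\rho\sqrt{\ell/\pi}.$$
This proves (ii). ∎

### A.4. Proofs of Theorems 2.2 and 3.1

We prove (4), for either sign of $\tau$, for the p-values in step 3 of Algorithm 1. When $\tau\ge0$, these are the p-values of Theorem 2.2. The random level in step 4 is at most $q$ and has density at most $(\log n)/q$, so (4) also implies Theorem 3.1.

Apply Theorem 2.5 with $\Lambda=\tau_-B$ and $\sigma_j^2=2\omega_n+\tau_+B_{jj}$, for the two sets $[k]$ and $[k]\setminus\mathbf j_*$. Take $\tilde z$ with covariance exactly
$$\big\{2\omega_n(a_i'a_j)^2+\tau_+B_{ij}\big\}/(\sigma_i\sigma_j)\ge0.$$
Tildes will denote the BH quantities for the p-values $\bar\Phi(\tilde z_j)$.

For spurious $i$, the variable $\tilde z_i$ is standard normal. Each $\tilde z_j$ is a nonnegative multiple of $\tilde z_i$ plus a residual, and the residuals are jointly independent of $\tilde z_i$. Lemma A.2(b,c) gives the bound of Benjamini and Yekutieli (2001),
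$$\widetilde{\mathrm{FDR}}(q)\le\pi_0q\qquad(0<q<1).$$

The normal hazard rate is at most $1+|x|$. We can therefore choose $\lambda=1+C\eta\log n\ge1+6\eta$ so that $\bar\Phi(x-4\eta)\le\lambda\bar\Phi(x)$ for $|x|\le\log n$.

Let $1/n\le q\le\lambda^{-5}$, and suppose that (5) holds and $R(q)\ge1$. The cutoff $t=qR(q)/k$ lies in $[n^{-2},\lambda^{-1}]$, so $|\bar\Phi^{-1}(t)|\le\log n$. By (5), at least $R(q)/\lambda$ Gaussian p-values are at most $\lambda t$, and at least $V(q)/\lambda$ of them are spurious. By Lemma A.2(a), all of them are selected at level $\lambda^2q$. This argument, and the same one with the roles exchanged, give
$$\tilde V(\lambda^2q)\ge V(q)/\lambda,\qquad 1\le\tilde R(\lambda^2q)\le\lambda R(\lambda^4q).$$

By Lemma A.2(d),
$$\mathrm{FDP}(q)\le\frac{V(q)}{R(\lambda^4q)}+1-\frac{R(q)}{R(\lambda^4q)}\le\lambda^2\,\widetilde{\mathrm{FDP}}(\lambda^2q)+2\log\frac{1+R(\lambda^4q)}{1+R(q)}.$$
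The final bound is trivial when $R(q)=0$. With $\varphi(q)=\mathbb E\log(1+R(q))$, it follows that
$$\mathrm{FDR}(q)\le\lambda^4\pi_0q+2\{\varphi(\lambda^4q)-\varphi(q)\}+O(\eta).$$

The function $\varphi$ is nondecreasing, with values in $[0,\log(1+k)]$. Hence
$$\int_{1/n}^{\lambda^{-5}}\{\varphi(\lambda^4q)-\varphi(q)\}\,\frac{dq}{q}\le4\log\lambda\,\log(1+k)=O(\eta\log^2n).$$
The omitted levels have measure $O(\eta\log n)$, and (4) follows. ∎

### A.5. Some useful lemmas

The following facts are standard. For (c), see also Blanchard and Roquain (2008).

**Lemma A.2.**

*(a) If $\#\{j:P_j\le t\}\ge kt/q$, then BH at level $q$ selects all these variables.*

*(b) Lowering p-values or raising $q$ can only enlarge the selected set. Lowering the p-value of a selected variable leaves the set unchanged.*

*(c) If $P$ is uniform on $(0,1)$, $r(\cdot)\ge1$ is nonincreasing and $a>0$, then $\mathbb E[\mathbf 1\{P\le a\,r(P)\}/r(P)]\le a$.*

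*(d) If $0\le r\le r'$ and $r'\ge1$, then $1-r/r'\le2\log\{(1+r')/(1+r)\}$.*

*Proof.* Parts (a) and (b) follow from the definition of $R(q)$. In (c), the set $\{u:u\le a\,r(u)\}$ is an interval from 0 to some $u^*$, and $r\ge u^*/a$ in its interior. In (d), the logarithm is at least $(r'-r)/(1+r')$. ∎

**Lemma A.3.** *Let $e$ have i.i.d. entries satisfying (C3). For symmetric matrices $A,M$, a vector $u$ and $r\ge2$,*
$$\|u'e\|_{L^r}\le C_r\|u\|,\qquad \|e'Ae-\mathrm{tr}A\|_{L^r}\le C_r(\mathrm{tr}A^2)^{1/2},$$
$$\mathrm{Cov}(e'Ae,\,e'Me)=2\,\mathrm{tr}(AM)+\tau\sum_sA_{ss}M_{ss}.$$
*Also, real martingale differences $\Delta_l$ satisfy $\|\sum_l\Delta_l\|_{L^r}^2\le C_r\sum_l\|\Delta_l\|_{L^r}^2$.*

The last statement follows from the inequalities of Burkholder (1973) and Minkowski, and it contains the first. The quadratic bound follows from Lemma 2.7 of Bai and Silverstein (1998). The covariance identity is a direct expansion.
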